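Claude

*Autonomous unpublished manuscript*

УДК 519.24

# Maximal Inequalities for the Sequential Empirical Process of Independence

*The running maximum of the empirical process of independence is compared with its terminal value, for i.i.d. observations and countable classes of functions. Under the hypothesis of independence, the best constant in the tail maximal inequality, taken the same in the level and in the probability, has exact order $n^{1/3}$. The best constant in $L_q$ is bounded for $q\geqslant1$ and has order $n^{(1-q)/2}$ for $0<q<1$. For a random element and an independent event of probability $p$, the order of the tail constant is found jointly in $n$ and $p$. If the element and the event may be dependent and the functions are integrable, a tail inequality with constants depending only on $p$ holds if and only if $p\ne1/2$.*

*Keywords: sequential empirical processes, process of independence, maximal inequality, lower bounds.*

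## 1. Introduction and preliminaries

Let $(X_k,\delta_k)$, $k\geqslant1$, be independent identically distributed (i.i.d.) pairs, where $X_k$ takes values in a measurable space $\mathfrak X$ and $\delta_k$ is the indicator of an event of probability $p\in(0,1)$. Put $N_k=\delta_1+\dots+\delta_k$ and $p_k=N_k/k$. The hypothesis $\mathcal H$ that $X_1$ and $\delta_1$ are independent is tested by means of
$$\Lambda_kf=\frac1k\sum_{i=1}^k(\delta_i-p_k)f(X_i).\tag{1}$$
For integrable $f$ this statistic estimates $\Lambda f=E(\delta_1-p)f(X_1)$, which vanishes under $\mathcal H$.

Abdushukurov and Kakadjanova studied (1) in [1], and the sequential process $n^{-1}[ns](\Lambda_{[ns]}-\Lambda)f$ in [2]. Their passage from terminal to sequential laws of large numbers rests on a maximal inequality with a universal constant for the ordinary empirical process ([2], Theorem 2.2 and formula (21)). In the proof of their Theorem 2.3 the same passage is made for the process of independence. We determine how far the maximal inequality itself extends to that process. Our examples concern the inequality and do not contradict the limit theorems of [2].

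We also treat the *general scheme* of i.i.d. pairs $(X_k,Y_k)$ with values in a product of two measurable spaces (see [3], Section 3.8). There $\mathcal H$ means that $X_1$ and $Y_1$ are independent. For a measurable function $h(x,y)$ put
$$D_kh=\sum_{i\leqslant k}h(X_i,Y_i),\qquad V_kh=\sum_{i,j\leqslant k}h(X_i,Y_j),\qquad \Gamma_kh=D_kh-\frac1kV_kh.\tag{2}$$
The *event scheme* is the case $Y_k=\delta_k$, $h(x,y)=yf(x)$, in which $\Gamma_kh=k\Lambda_kf$. For a countable class $\mathcal F$ of real measurable functions and $n\geqslant2$ let
$$T_n=\sup_{h\in\mathcal F}|\Gamma_nh|,\qquad M_n=\max_{k\leqslant n}\sup_{h\in\mathcal F}|\Gamma_kh|.$$
The inequality in question is
$$P(M_n>Kt)\leqslant\mathbb C\,P(T_n>t)\quad\text{for all }t>0.\tag{3}$$

For partial sums $S_k$ of i.i.d. random vectors $\xi_i$ write $S_k^*=\max_{l\leqslant k}\|S_l\|$ and $S_0^*=0$. Montgomery-Smith [4] proved that
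$$P(S_n^*>30t)\leqslant9P(\|S_n\|>t).\tag{4}$$
Related inequalities for exchangeable summands are due to Pruss [5] and to Chobanyan and Salehi [6]. Latała [7] gave positive and negative results for centered norms of sums. Tail comparisons for $U$-statistics are presented in [8]. These results do not give (3), because $\Gamma_k$ is recentered at every step, and a maximal inequality for the double sum $k\Gamma_k$ loses a factor $n$ on division by $k$. To our knowledge the constants in (3) have not been determined before.

We show that no universal constants exist, even under $\mathcal H$ and for a single indicator function. Under $\mathcal H$ and for $K$ above an absolute constant, the best $\mathbb C$ has order $1+n/K^2$ in the general scheme (Section 2). In the event scheme it has order $1+n/(mK)^2$, where $m$ is a binomial quantile (Section 3). No moment or entropy condition is needed. Section 4 treats moments, and Section 5 treats the event scheme without $\mathcal H$.

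Below, $[a]$ is the integer part of $a$. The letter $c$ denotes positive constants that may change from line to line, and $\asymp$ denotes a two-sided bound up to such constants. They are absolute unless stated otherwise. By monotone convergence it suffices to prove upper bounds for finite classes. We regard a finite class as one function $h$ with values in a finite-dimensional space with the maximum norm.

We use Lévy's inequalities ([9], Proposition 2.3): for symmetric $\xi_i$,
$$P(S_n^*>t)\leqslant2P(\|S_n\|>t),\qquad P\big(\max_{i\leqslant n}\|\xi_i\|>t\big)\leqslant2P(\|S_n\|>t).\tag{5}$$

We also need three standard facts about double sums under $\mathcal H$. Put
$$V_k^*h=\max_{l,l'\leqslant k}\Big\|\sum_{i\leqslant l}\sum_{j\leqslant l'}h(X_i,Y_j)\Big\|.$$
Apply (4) in the index $l$, given the $Y_j$. Then apply it in the index $l'$, given the $X_i$, to the vector of all $k$ partial sums in $l$. This yields
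$$P(V_k^*h>900t)\leqslant81P(\|V_kh\|>t).\tag{6}$$
Next, $V_kh/k$ is the average, over the cyclic shifts of $Y_1,\dots,Y_k$, of sums distributed as $D_kh$ (Hoeffding's device [10]). Hence for convex $\Phi\geqslant0$
$$E\Phi(V_kh/k)\leqslant E\Phi(D_kh).\tag{7}$$
Finally, for the set $\mathcal K=\{\min(2^i,n):i\geqslant0\}$ we have
$$\max_{l\leqslant n}\frac{\|V_lh\|}{l}\leqslant2\max_{k\in\mathcal K}\frac{V_k^*h}{k},\qquad\sum_{k\in\mathcal K}k\leqslant3n.\tag{8}$$

## 2. Sequential maximal inequality in the general scheme

The first lemma is elementary. Its second part uses the stopping argument of Hoffmann-Jørgensen (see [9], Chapter 6).

**Lemma 2.1.** *Let $S_k$ be partial sums of i.i.d. vectors $\xi_i$, let $x>0$, and let $P(S_n^*>x)\leqslant\eta\leqslant1/2$. Then for $k\leqslant n$*
$$P(S_k^*>2x)\leqslant4\eta k/n.\tag{9}$$
*If also $\|\xi_i\|\leqslant x$ and $\eta\leqslant1/8$, then*
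$$E(S_k^*-3x)_+\leqslant24x\eta k/n.\tag{10}$$

*Proof.* Put $\rho=P(S_k^*>2x)$ and take $b=[n/k]\geqslant n/(2k)$ disjoint blocks of $k$ consecutive indices. If $S_n^*\leqslant x$, all partial sums within the blocks have norm at most $2x$. Hence $1-\eta\leqslant(1-\rho)^b$, so $b\rho\leqslant-\log(1-\eta)\leqslant2\eta$. This gives (9).

In the second case $\rho\leqslant1/2$. When $\|S_l\|$ first exceeds $3rx$, it is at most $(3r+1)x$. Restarting the sum at that time, we get by induction $P(S_k^*>3rx)\leqslant\rho^r$ for integers $r\geqslant1$. So the left side of (10) is at most $3x\sum_{r\geqslant1}\rho^r\leqslant6x\rho$. □

The next lemma reduces the process, up to a bounded error, to the double sum of a function that is rarely nonzero. Put $\varepsilon_0=2^{-11}$.

**Lemma 2.2.** *There is an absolute constant $\gamma\geqslant1$ with the following property. If $\mathcal H$ holds, $0<\varepsilon\leqslant\varepsilon_0$ and $P(T_n>1)\leqslant\varepsilon$, then there is a measurable function $w$ such that*
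$$P(w(X_1,Y_1)\ne0)\leqslant c\varepsilon/n,\tag{11}$$
$$P\big(\max_{k\leqslant n}\|\Gamma_kh+V_kw/k\|>\gamma\big)\leqslant c\varepsilon,\tag{12}$$
$$P(V_n^*w>\gamma n)\leqslant c\varepsilon.\tag{13}$$
*In the event scheme with $p\leqslant1/2$ one can take $w$ of the form $w(x,y)=yw_0(x)$.*

*Proof.* Put $\nu=[n/2]\geqslant n/3$ and
$$Rh(x,y;x',y')=h(x,y)-h(x,y')-h(x',y)+h(x',y'),$$
$$\xi_i(h)=Rh(X_i,Y_i;X_{\nu+i},Y_{\nu+i}),\qquad i\leqslant\nu.$$
The vectors $\xi_i(h)$ are i.i.d. and symmetric. Both $R$ and $\Gamma_k$ vanish on functions of the form $a(x)+b(y)$.

Let $\Gamma_n'$ be computed after exchanging $Y_i$ and $Y_{\nu+i}$ for all $i\leqslant\nu$. The exchange preserves $V_nh$ and the law of the sample. Therefore
$$\sum_{i\leqslant\nu}\xi_i(h)=\Gamma_nh-\Gamma_n'h,\qquad P\Big(\Big\|\sum_{i\leqslant\nu}\xi_i(h)\Big\|>2s\Big)\leqslant2P(T_n>s).\tag{14}$$
By (5), $P(\max_i\|\xi_i(h)\|>2s)\leqslant4P(T_n>s)$, which is at most $1/2$ for $s\geqslant1$. By independence,
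$$\nu P(\|\xi_1(h)\|>2s)\leqslant8P(T_n>s),\qquad s\geqslant1.\tag{15}$$

Call a point $(x',y')$ *admissible* if $P(\|Rh(X_1,Y_1;x',y')\|>2)\leqslant32\varepsilon/\nu$. By (15) and Markov's inequality, the admissible points have probability at least $3/4$. Fix one of them and put
$$g=Rh(\cdot,\cdot;x',y'),\qquad u=gI(\|g\|\leqslant2),\qquad w=g-u.$$
Then (11) holds. In the event scheme with $p\leqslant1/2$ there is an admissible point with $y'=0$. For it $g=y(f(x)-f(x'))$, so $w$ has the stated form.

We have $\xi_i(h)=\xi_i(u)+\xi_i(w)$ and $\|\xi_i(u)\|\leqslant8$. The probability that some $\xi_i(w)$ is nonzero is at most $128\varepsilon$. By (14) and (5),
$$P\Big(\max_{k\leqslant\nu}\Big\|\sum_{i\leqslant k}\xi_i(u)\Big\|>8\Big)\leqslant132\varepsilon\leqslant\frac18.$$
Let $u_0(x,y)=E\,Ru(x,y;X_1,Y_1)$ be the Hoeffding projection of $u$. For $k\leqslant\nu$, the sum $D_ku_0$ is the conditional expectation of $\sum_{i\leqslant k}\xi_i(u)$ given the first $k$ pairs. Thus (10) and Jensen's inequality give $E(\|D_ku_0\|-24)_+\leqslant c\varepsilon k/n$. Splitting a longer sum into at most three sums of length at most $\nu$, we obtain
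$$E(\|D_ku_0\|-72)_+\leqslant c\varepsilon k/n,\qquad k\leqslant n.\tag{16}$$
By (7) the same bound holds for $V_ku_0/k$. Hence
$$P(\|D_nu_0\|>73)\leqslant c\varepsilon,\qquad P(\|V_ku_0\|>73k)\leqslant c\varepsilon k/n.$$
Now (4), (6) and (8) give $P(\max_{k\leqslant n}\|\Gamma_ku_0\|>\gamma_1)\leqslant c\varepsilon$ with $\gamma_1=73\cdot1830$.

Both $g-h$ and $u_0-u$ have the form $a(x)+b(y)$, so
$$\Gamma_kh=\Gamma_ku_0+D_kw-V_kw/k.\tag{17}$$
By (11), all $D_kw$ with $k\leqslant n$ vanish outside an event of probability at most $c\varepsilon$. This proves (12) for any $\gamma\geqslant\gamma_1$. Taking $k=n$ and using the assumption on $T_n$, we get $P(\|V_nw\|>(\gamma_1+1)n)\leqslant c\varepsilon$. By (6), inequality (13) holds with $\gamma=900(\gamma_1+1)$. □

From now on $K_0=44\gamma$.

**Theorem 2.1.** *Let $\mathcal H$ hold. For every countable class $\mathcal F$ and all $n\geqslant2$, $K\geqslant K_0$, $t>0$,*
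$$P(M_n>Kt)\leqslant c\Big(1+\frac n{K^2}\Big)P(T_n>t).\tag{18}$$

*Proof.* By homogeneity take $t=1$. It suffices to prove the bound with $P(T_n>1)$ replaced by any positive $\varepsilon\geqslant P(T_n>1)$. We may assume $\varepsilon\leqslant\varepsilon_0$, since otherwise the bound is trivial for large $c$.

Outside the events in (12) and (13), the inequality $\|\Gamma_kh\|>K$ implies $Kk/2<\|V_kw\|\leqslant\gamma n$. Hence $w(X_i,Y_j)\ne0$ for some $i,j<2\gamma n/K$. By (11) this has probability at most $c\varepsilon n/K^2$. □

For $K_0\leqslant K\leqslant\sqrt n$, the order of the bound (18) is attained at every probability level.

**Theorem 2.2.** *Let $n\geqslant9$, $1\leqslant K\leqslant\sqrt n$ and $0<\varepsilon<1$. There exist a distribution satisfying $\mathcal H$ and a finite class of indicators of rectangles such that*
$$P(T_n>1/n)\leqslant\varepsilon,\qquad P(M_n>K/n)\geqslant\Big(1-\exp\Big\{-\frac{\sqrt{\varepsilon n}}{3K}\Big\}\Big)^2.\tag{19}$$

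*Proof.* Let $X_1$ and $Y_1$ be independent. Let each equal $0$ with probability $1-\alpha$ and each of the values $1,\dots,d$ with probability $\alpha/d$. Take
$$\mathcal F=\{I(x=a,\,y=b):1\leqslant a,b\leqslant d\}.$$
With probability tending to one as $d\to\infty$, no nonzero value is repeated among $X_1,\dots,X_n$ or among $Y_1,\dots,Y_n$. On this event $\Gamma_kI(x=a,y=b)=0$, unless $a=X_i$ and $b=Y_j$ for some $i,j\leqslant k$. In that case it equals $1-1/k$ if $i=j$, and $-1/k$ if $i\ne j$. Consequently, for $2\leqslant k\leqslant n$ and $d\to\infty$,
$$P(T_n>1/n)\leqslant n\alpha^2+o(1),\qquad P(T_n>1)=o(1),\qquad P(M_n\geqslant1/k)\geqslant(1-e^{-\alpha k})^2-o(1).\tag{20}$$
Choose $\alpha=\sqrt{\varepsilon/(2n)}$ and $k=\lceil n/K\rceil-1$. Then $2\leqslant2n/(3K)\leqslant k<n/K$ and $\alpha k>\sqrt{\varepsilon n}/(3K)$. So (19) holds for large $d$. □

**Remark 2.1.** Let the distribution and the class depend on $n$. Under $\mathcal H$, Theorem 2.1 shows that $T_n=O_P(t_n)$ implies $M_n=O_P(\sqrt n\,t_n)$. The factor $\sqrt n$ cannot be lowered. Indeed, for $1\leqslant K_n=o(\sqrt n)$, Theorem 2.2 with $\varepsilon=K_n/\sqrt n$ gives $P(T_n\leqslant1/n,\ M_n>K_n/n)\to1$.

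## 3. Sequential maximal inequality in the event scheme

Replacing $\delta_k$ by $1-\delta_k$ only changes the sign of (1), so we assume $p\leqslant1/2$.

**Definition 3.1.** *Let $\mathbb C(n,p,K)$ be the least constant for which (3) holds in every event scheme satisfying $\mathcal H$ with the given $n$ and $p$. Let $m=m(n,p)$ be the least integer such that $P(N_n\geqslant m)\leqslant p$.*

We use the following facts on the binomial law, valid for positive integers $r,r'$:
$$P(N_n\geqslant[np])\geqslant\frac12,\qquad P(N_k\geqslant r)\leqslant\Big(\frac{ekp}r\Big)^r,\qquad P(N_n\geqslant r+r')\leqslant P(N_n\geqslant r)P(N_n\geqslant r').\tag{21}$$
The first is the median bound of [11]. The second is a union bound, and the third follows by restarting after the $r$-th success. For $p=1/2$ the first inequality is strict, by symmetry. It follows that $\max(2,np)\leqslant m\leqslant n$.

**Lemma 3.1.** *Let $L(v)$ be the last $k\leqslant n$ with $p_k>v$, and let $L(v)=0$ if there is none. For $v\geqslant11p$,*
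$$P(L(v)>0)\leqslant p/v,\qquad EL(v)\leqslant cp/v^2.\tag{22}$$

*Proof.* The first bound is Doob's inequality for the reverse martingale $p_k$. If $k/2<L(v)\leqslant k$, then $N_k>vk/2$. Apply (21) with $r=[vk/2]+1$ and note that $ekp/r\leqslant2ep/v\leqslant1/2$. Summing over $k=1,2,4,\dots$, we get
$$EL(v)\leqslant\sum_kkP(N_k>vk/2)\leqslant\frac{2ep}v\sum_kk\,2^{-[vk/2]}\leqslant\frac{cp}{v^2}.\qquad\square$$

**Theorem 3.1.** *For all $n\geqslant2$, $0<p\leqslant1/2$ and $K\geqslant K_0$,*
$$\mathbb C(n,p,K)\asymp1+\frac n{m^2K^2}.\tag{23}$$
*The lower bound holds for all $K\geqslant1$, already for classes consisting of one indicator function.*

*Proof.* We begin with the lower bound. Let $f$ be the indicator of a set $B$ with $P(X_1\in B)=\alpha\in(0,1)$. The variable $T_n$ takes finitely many values and is not almost surely zero. Taking $t$ small in (3) gives $\mathbb C\geqslant1$. So we may assume $n\geqslant3m^2K^2$.

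Let $\alpha\to0$. If no $X_i$ with $i\leqslant n$ lies in $B$, then $M_n=0$. Two or more lie in $B$ with probability $O(\alpha^2)$. Exactly one lies in $B$ with probability $n\alpha+O(\alpha^2)$. Given this last event, its index $J$ is uniform on $\{1,\dots,n\}$ and independent of the $\delta_i$, and
$$k\Lambda_kf=(\delta_J-p_k)I(k\geqslant J).$$
Take $t=m/n$. Then $T_n>t$ requires $\delta_J=1$ or $N_n>m$, so its conditional probability is at most $2p$.

Put $k=\lceil n/(Km)\rceil-1$. Then $2\leqslant n/(2Km)\leqslant k<n/(Km)\leqslant1/p$. If $J\leqslant k$ and $N_k=1$, then $M_n\geqslant1/k>Kt$. This has conditional probability
$$\frac kn\,kp(1-p)^{k-1}\geqslant\frac{k^2p}{4n}.$$
Therefore $\mathbb C\geqslant k^2/(8n)\geqslant n/(32m^2K^2)$.

For the upper bound, take $t=1$ and $\varepsilon$ as in the proof of Theorem 2.1, and take $w=yw_0(x)$ from Lemma 2.2. The sums $S_k=\sum_{i\leqslant k}w_0(X_i)$ are independent of the $\delta_i$. We have $V_kw=N_kS_k$ and $V_n^*w=N_nS_n^*$. Thus (11) and (13) become
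$$P(w_0(X_1)\ne0)\leqslant\frac{c\varepsilon}{np},\qquad P(N_nS_n^*>\gamma n)\leqslant c_1\varepsilon,\tag{24}$$
with an absolute constant $c_1$.

Put $\mu=\max(1,np)$ and $x_0=2\gamma n/\mu$. We have $P(N_n\geqslant1)\leqslant2P(N_n\geqslant\mu/2)$: the two events coincide if $np\leqslant2$, and otherwise the median bound applies. By (24) and independence, $P(N_n\geqslant1,\ S_n^*>x_0)\leqslant2c_1\varepsilon$. For $0\leqslant x<x'\leqslant x_0$ put
$$\Pi(x,x')=P\big(x<S_k^*\leqslant x'\text{ and }p_kS_k^*>K/2\text{ for some }k\leqslant n\big).$$
Then (12) gives
$$P(M_n>K)\leqslant c\varepsilon+\Pi(0,x_0).\tag{25}$$

The event defining $\Pi(x,x')$ implies $S^*_{L(v)}>x$, where $v=K/(2x')\geqslant Kp/(4\gamma)\geqslant11p$. The time $L(v)$ is independent of the sums $S_k$. So (22) and (24) yield
$$\Pi(0,x')\leqslant P(w_0(X_1)\ne0)\,EL(v)\leqslant\frac{c\varepsilon x'^2}{nK^2},\qquad\Pi(0,x_0)\leqslant\frac{4\gamma}K.\tag{26}$$
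If $m\leqslant20\mu$, the first bound with $x'=x_0$ completes the proof.

Let $m>20\mu$ and put $\lambda=\log(1/p)$. By (21), $p<P(N_n\geqslant m-1)\leqslant e^{-(m-1)}$, so $m\leqslant2\lambda$. Put $r=\lceil m/5\rceil-1$. Then $r\geqslant m/10>\mu$ and $5r<m$, and (21) gives
$$P(N_n\geqslant r)\geqslant P(N_n\geqslant5r)^{1/5}>p^{1/5}.\tag{27}$$
Put $x_1=2\gamma n/r<x_0$ and $\eta=c_1\varepsilon p^{-1/5}$. By (24) and (27), $P(S_n^*>x_1/2)\leqslant\eta$.

Suppose first that $\eta\leqslant1/2$. By (9) and (22), with $v=K/(2x_0)$,
$$\Pi(x_1,x_0)\leqslant\frac{4\eta}nEL(v)\leqslant c\varepsilon p^{4/5}\frac n{K^2}\leqslant\frac{c\varepsilon n}{m^2K^2},$$
because $p^{4/5}\lambda^2$ is bounded. By (26), $\Pi(0,x_1)$ obeys the same final bound. Since $\Pi(0,x_0)\leqslant\Pi(0,x_1)+\Pi(x_1,x_0)$, the assertion follows from (25).

Suppose now that $\eta>1/2$, so that $p^{1/5}<2c_1\varepsilon$. If $K\geqslant p^{-1/5}$, the second bound in (26) gives $\Pi(0,x_0)\leqslant c\varepsilon$. If $K<p^{-1/5}$, we use $np\geqslant P(N_n\geqslant r)>p^{1/5}$ to get
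$$\frac{\varepsilon n}{m^2K^2}\geqslant\frac{p^{1/5}\,p^{-4/5}\,p^{2/5}}{8c_1\lambda^2}=\frac{p^{-1/5}}{8c_1\lambda^2}.$$
The right side is bounded below by an absolute positive constant, so the required inequality is trivial. □

**Corollary 3.1.** *For $K\geqslant K_0$,*
$$\sup_{p\leqslant1/2}\mathbb C(n,p,K)\asymp1+\frac n{K^2},\qquad\sup_{n\geqslant2}\mathbb C(n,p,K)\asymp1+\frac1{K^2p\log(1/p)}.\tag{28}$$
*If one requires $\mathbb C=K\geqslant1$ in (3), the best constant under $\mathcal H$ for a given $n$ has order $n^{1/3}$ in both schemes. In the event scheme, the best constant for a given $p\leqslant1/2$ and all $n$ has order $(p\log(1/p))^{-1/3}$.*

*Proof.* Always $m\geqslant2$, and $m=2$ for $p=n^{-2}$. This gives the first relation.

For the second, take $m$ disjoint blocks of $b=[n/m]$ trials. Since $bp\leqslant1$, each block contains a success with probability at least $bp/2\geqslant np/(4m)$. Hence $p\geqslant(np/(4m))^m$ and
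$$\lambda=\log\frac1p\leqslant m\log\frac{4m}{np}\leqslant\frac{4m^2}{np}.$$
Thus $n/m^2\leqslant4/(p\lambda)$. Conversely, for $n=\lceil\lambda/p\rceil$ we have $np\leqslant2\lambda$, and (21) gives $m\leqslant\lceil2e^2\lambda\rceil$. So $\sup_nn/m^2\asymp1/(p\lambda)$.

The last two statements follow from these estimates, the upper bounds in (18) and (23), and the lower bound in (23) for $K\geqslant1$. □

**Remark 3.1.** By (25) and (26), the event scheme under $\mathcal H$ also satisfies $P(M_n>Kt)\leqslant cP(T_n>t)+c/K$ for $K\geqslant K_0$. Therefore $T_n=O_P(t_n)$ implies $M_n=O_P(t_n)$, however $p$, the law of $X_1$ and the class vary with $n$. In contrast with Remark 2.1, the loss for one event appears only at small probabilities.

## 4. Sequential moment inequalities

Write $|Z|_q=(E\|Z\|^q)^{1/q}$. In this section constants may depend on $q$.

**Lemma 4.1.** *Under $\mathcal H$, for $q\geqslant1$ and every measurable vector function $g$,*
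$$\Big|\max_{k\leqslant n}\|\Gamma_kg\|\Big|_q\leqslant c\,|D_ng|_q.$$

*Proof.* Put $D^*=\max_{k\leqslant n}\|D_kg\|$ and $x=2|D^*|_q$. By (4), $x\leqslant c|D_ng|_q$, and we may assume $0<x<\infty$. For $y\geqslant x$ we have $P(D^*>y)\leqslant1/2$, so (9) gives $P(\|D_kg\|>2y)\leqslant4(k/n)P(D^*>y)$. Integrating, we get
$$E(\|D_kg\|-2x)_+^q\leqslant4x^qk/n.$$
By (7) and (6), $E\big(V_k^*g/(900k)-2x\big)_+^q\leqslant324x^qk/n$. It remains to sum over $k\in\mathcal K$ and use (8). □

**Theorem 4.1.** *Let $\kappa_q(n)$ be the least constant such that $|M_n|_q\leqslant\kappa_q(n)|T_n|_q$ in every general scheme satisfying $\mathcal H$. Then, for $n\geqslant2$,*
$$\kappa_q(n)\asymp1\quad(q\geqslant1),\qquad\kappa_q(n)\asymp n^{(1-q)/2}\quad(0<q<1).\tag{29}$$

*Proof.* We keep the notation of the proof of Lemma 2.2. Clearly $\kappa_q(n)\geqslant1$.

Let $q\geqslant1$ and $|T_n|_q<\infty$. By (14) and (5), $|\sum_{i\leqslant k}\xi_i(h)|_q\leqslant c|T_n|_q$ for $k\leqslant\nu$. In particular, by Fubini's theorem, $g=Rh(\cdot,\cdot;x',y')$ is integrable for some $(x',y')$. Its Hoeffding projection $g_0$ satisfies $\Gamma_kg_0=\Gamma_kh$ almost surely. For $k\leqslant\nu$, the sum $D_kg_0$ is a conditional expectation of $\sum_{i\leqslant k}\xi_i(h)$. Splitting $D_ng_0$ into at most three parts, we get $|D_ng_0|_q\leqslant c|T_n|_q$. Lemma 4.1 now gives the first relation.

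Let $q<1$. By homogeneity it suffices to bound $EM_n^q$ when $ET_n^q\leqslant\varepsilon_0$. We use Lemma 2.2 with $\varepsilon=\varepsilon_0$. Integration of (15) gives
$$E\|\xi_1(h)\|^qI(\|\xi_1(h)\|>2)\leqslant c/n.$$
The admissible points have probability at least $3/4$. By Markov's inequality we can therefore choose one for which also $E\|w(X_1,Y_1)\|^q\leqslant c/n$. Then $E\max_{k\leqslant n}\|D_kw\|^q\leqslant c$. By (16) and Lemma 4.1 with exponent $1$, also $E\max_{k\leqslant n}\|\Gamma_ku_0\|^q\leqslant c$.

Identity (17) at $k=n$, together with (6), now gives $E(V_n^*w)^q\leqslant cn^q$. Put $b=n^{(1+q)/2}$ and treat $k>b$ and $k\leqslant b$ separately:
$$E\max_{k\leqslant n}\frac{\|V_kw\|^q}{k^q}\leqslant\frac{E(V_n^*w)^q}{b^q}+\sum_{i,j\leqslant b}\frac{E\|w(X_i,Y_j)\|^q}{\max(i,j)^q}\leqslant c\Big(\frac{n^q}{b^q}+\frac{b^{2-q}}n\Big)\leqslant cn^{q(1-q)/2}.$$
By (17), the upper bound follows.

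For the lower bound use the example of Theorem 2.2 with $\alpha=n^{-(1+q)/2}$ and $k=\lceil1/\alpha\rceil$. Relations (20) hold for all $n\geqslant2$, and always $T_n\leqslant n$. As $d\to\infty$ they give
$$ET_n^q\leqslant2n^{-q}+o(1),\qquad EM_n^q\geqslant(1-e^{-1})^2(\alpha/2)^q-o(1).$$
Hence $\kappa_q(n)\geqslant cn\alpha=cn^{(1-q)/2}$. □

## 5. Sequential maximal inequality without the hypothesis of independence

We return to the event scheme and, as in [2], allow $X_1$ and $\delta_1$ to be dependent. For a countable class $\mathcal F$ of integrable functions on $\mathfrak X$ put
$$\widetilde T_n=\sup_{f\in\mathcal F}|n(\Lambda_n-\Lambda)f|,\qquad\widetilde M_n=\max_{k\leqslant n}\sup_{f\in\mathcal F}|k(\Lambda_k-\Lambda)f|.$$
Under $\mathcal H$, the value $p=1/2$ admits absolute constants, by (28). Without $\mathcal H$ it is the only value for which no constants exist.

**Theorem 5.1.** *Fix $p\in(0,1)$. There exist finite $K$ and $\mathbb C$, depending only on $p$, such that*
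$$P(\widetilde M_n>Kt)\leqslant\mathbb C\,P(\widetilde T_n>t)\tag{30}$$
*for all $n\geqslant2$, $t>0$, all laws of $(X_1,\delta_1)$ with $E\delta_1=p$ and all countable classes of integrable functions, if and only if $p\ne1/2$.*

*Proof.* Let $p=1/2$, $X_k=\delta_k$, and let the class consist of $f(x)=x$. Then
$$k(\Lambda_k-\Lambda)f=-(N_k-k/2)^2/k.$$
Thus $E\widetilde T_n=1/4$, while $\widetilde M_n\to\infty$ almost surely by the law of the iterated logarithm. For $t=\mathbb C$, the right side of (30) is at most $1/4$ and the left side tends to one.

For the converse we may assume $p<1/2$. Constants now depend on $p$. As before, $f$ is a vector function, $t=1$, and $P(\widetilde T_n>1)\leqslant\varepsilon$, where $\varepsilon>0$ may be assumed smaller than any given constant.

Let $(U_i)$ and $(U_i')$ be i.i.d. sequences with the laws of $f(X_1)$ given $\delta_1=1$ and given $\delta_1=0$. Take them independent of each other and of $(\delta_i)$. The process can be realized as
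$$k\Lambda_kf=(1-p_k)\sum_{i\leqslant N_k}U_i-p_k\sum_{i\leqslant k-N_k}U_i'.\tag{31}$$
The probabilities $P(np/2\leqslant N_n\leqslant n/2)$, $n\geqslant2$, are positive and tend to one. Hence $P(\widetilde T_n>1\mid N_n=l)\leqslant c\varepsilon$ for some integer $l\in[np/2,n/2]$. Fixing suitable values of one sequence in (31), by Fubini's theorem, we find nonrandom vectors $a,a'$ with
$$P\Big(\Big\|\sum_{i\leqslant l}(U_i-a)\Big\|>2\Big)\leqslant c\varepsilon,\qquad P\Big(\Big\|\sum_{i\leqslant n-l}(U_i'-a')\Big\|>\frac2p\Big)\leqslant c\varepsilon.$$
Apply (4) on a bounded number of blocks of length $l$ or $n-l$. Outside an event of probability at most $c\varepsilon$, the first $n$ partial sums of both centered sequences then have norm at most $c$. Put $\theta=a-a'$ and $G(z)=z(1-z)\theta-\Lambda f$. By (31),
$$P\big(\max_{k\leqslant n}\|k(\Lambda_k-\Lambda)f-kG(p_k)\|>c\big)\leqslant c\varepsilon.\tag{32}$$
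In particular, $P(n\|G(p_n)\|>c_2)\leqslant c_2\varepsilon$ for some constant $c_2$.

Put $\rho=(1+2p)/4\in(p,1/2)$. Since $P(N_n\leqslant\rho n)\geqslant1-p/\rho$ and $\varepsilon$ is small, there is an integer $j\in[0,\rho n]$ with $n\|G(j/n)\|\leqslant c_2$. For $0\leqslant z\leqslant1/2$,
$$\|G(z)-G(j/n)\|\geqslant(1/2-\rho)\,\|\theta\|\,|z-j/n|.$$
Therefore, with $c_3=2c_2/(1/2-\rho)$,
$$P\big(N_n\leqslant n/2,\ \|\theta\|\,|N_n-j|>c_3\big)\leqslant c_2\varepsilon.\tag{33}$$

We claim that
$$P(\|\theta\|\,|N_n-j|>c)\leqslant c\varepsilon.\tag{34}$$
Choose $n_0=n_0(p)$ so that $[n/2]-\rho n\geqslant(1/2-\rho)n/2$ for $n\geqslant n_0$. There are three cases.

If $n<n_0$, we may assume $c_2\varepsilon<p^{n_0}$. Then the event in (33) contains neither $\{N_n=0\}$ nor $\{N_n=1\}$. Hence $\|\theta\|\leqslant2c_3$, so $n\|\theta\|\leqslant c$ and (34) is trivial.

If $n\geqslant n_0$ and $\|\theta\|([n/2]-j)\leqslant c_3$, then again $n\|\theta\|\leqslant c$.

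In the remaining case, (33) gives $P(N_n=[n/2])\leqslant c_2\varepsilon$. For $[n/2]\leqslant i<n$ we have $P(N_n=i+1)/P(N_n=i)\leqslant p/(1-p)<1$. Hence $P(N_n>n/2)\leqslant c\varepsilon$, and (34) follows from (33).

Finally, $G$ is Lipschitz on $[0,1]$ with constant $\|\theta\|$, so
$$k\|G(p_k)\|\leqslant c_2+\|\theta\|\,|N_k-kj/n|,\qquad k\leqslant n.$$
Apply (4) to the vectors $(\delta_i-j/n)\theta$ and use (34). This gives $P(\max_{k\leqslant n}k\|G(p_k)\|>c)\leqslant c\varepsilon$, which together with (32) proves (30). □

**Remark 5.1.** We have not optimized $K_0$, and we do not determine how the best constants in (30) depend on $p$.
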